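# On the Distribution of the Number of Linear Regions of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of the number of linear regions of a rectifier network with $d$ inputs, $L$ layers of width $n$, Gaussian weights, and no biases beyond the first layer. The average of this number grows like $(nL)^d$. We show that the average stops describing the network once the depth exceeds the width. A typical network has of the order of $(n\min\{L,n\})^d$ regions. Above this value there is a power law: the probability of at least $t\,n^{2d}$ regions is of order $(\log t)^{d-1}/t$, for all $t$ up to $e^{cL/n}$. The upper and lower bounds match up to constants depending only on $d$, and they hold up to depths exponential in the width. Thus exponentially many regions are almost as likely as Markov's inequality permits, and for $L\gg n$ the networks that have them account for nearly all of the average.

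## 1 Introduction

A feedforward network with rectifier units computes a piecewise linear function, and the number of linear regions is a common measure of the complexity of that function. Pascanu et al. (2014) and Montúfar et al. (2014) showed that its largest possible value grows exponentially with the depth, by choosing weights that make each layer fold its input-space onto itself. Their bounds were refined by Raghu et al. (2017) and Serra et al. (2018), among others.

Montúfar et al. (2014, Sec. 2.5) also noted that such networks have positive probability under random parameters, and asked for the probability of a given number of regions. Later work has mostly addressed the average. Under assumptions on the gradients and on the densities of the biases, Hanin and Rolnick (2019a,b) bounded the expected number of regions per unit input volume by $(CN)^d/d!$ for a network with $N$ units. Further estimates of the average are due to Tseran and Montúfar (2021), Goujon et al. (2022), and Özkan and Hirsch (2026b). Özkan and Hirsch (2026a) obtained large deviation bounds for compositions of random tent maps, whose parameters are drawn close to a folding construction.

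The results on averages suggest that a random network resembles a hyperplane arrangement with one hyperplane per unit, and that folding plays no part in it. We ask whether this reading is correct. *Which networks produce the average: the typical ones, or the rare ones that fold?*

We show that the answer changes when the depth passes the width. Up to that point the average is typical. Afterwards the typical number of regions stays of order $n^{2d}$, and the average keeps growing because of rare networks with exponentially many regions. We determine the probability of such networks up to a constant factor. To our knowledge, these are the first matching tail bounds for the number of regions of deep Gaussian networks.

Our analysis follows the image of the input-space on the unit sphere of each layer. A layer almost exactly preserves the expected volume of this image. However, rectifier outputs are non-negative, and this forces the volumes of all parts of the image to fluctuate together. The fluctuations eventually collapse the image, except in rare cases where they first make it very large.

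Several ingredients have precedents. The ratio $L/n$ is known to govern the gradient at one input (Hanin and Nica, 2020), moments of the length of a curve (Hanin et al., 2022), and the angle between two inputs (Jakub and Nica, 2024). We compute averages by the sign symmetrization of Wendel (1962). Fractional moments are a standard way to prove that a martingale degenerates (Kahane and Peyrière, 1976; Comets et al., 2003). Power laws for random linear recursions go back to Kesten (1973), and logarithmic corrections for triangular recursions appear in Damek and Zienkiewicz (2018).

## 2 Random Networks and their Geometric Properties

In this section we compute the average number of regions, describe how a layer changes volumes, and relate volumes to regions. All proofs are in the appendices.

### 2.1 Definitions

An input $z\in\mathbb R^d$ is written as $x_0=(z,1,0,\dots,0)\in\mathbb R^n$. The layers compute

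$$x_l=(W_lx_{l-1})_+,\qquad l=1,2,\dots,$$

where $(\cdot)_+$ is the coordinatewise rectifier and the $W_l$ are independent $n\times n$ matrices with independent standard Gaussian entries. Column $d+1$ of $W_1$ is the bias of the first layer. We write $R_L$ for the number of linear regions of $z\mapsto x_L$, and $\mathcal F_l$ for the $\sigma$-field generated by $W_1,\dots,W_l$.

Rescaling a layer does not change $R_L$. Hence the model also describes the initialization of He et al. (2015), which has zero biases, on any $d$-dimensional affine subspace of inputs that avoids the origin.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We always assume

$$n\ge C,\qquad 1\le L\le e^{n/(16d+16)}.\tag{1}$$

Some limit on the depth is needed, since any layer after the first with only negative weights makes the function constant.

The *pattern* of an input at depth $l$ lists the signs of its pre-activations in layers $1,\dots,l$. If some layer has only minus signs, the list stops after that layer. A *cell* is the non-empty set of inputs sharing a pattern without zeros. A pattern or cell is *regular* if each layer has at most $3n/4$ minus signs. We denote the numbers of regular and irregular cells by $r_l$ and $r'_l$, and put

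$$q=\mathbb P\big(\mathrm{Bin}(n,\tfrac12)\ge n/4\big)\ge1-e^{-n/8}.$$

### 2.2 The Average Number of Regions

An arrangement of $N$ hyperplanes in $\mathbb R^d$ has at most $Z_d(N)=\sum_{j=0}^d\binom Nj$ regions, with equality in general position (Zaslavsky, 1975).

**Lemma 1.**

(a) *We have $\mathbb E r_l=q^lZ_d(nl)$. The expected number of regular cells of depth $l$ that are cut by a given unit of layer $l+1$ is $q^lZ_{d-1}(nl)$.*

(b) *Almost surely $r_L\le R_L\le r_L+r'_L$. Moreover, $\mathbb E r'_L\le e^{-n/20}$.*

In particular, $\mathbb ER_L=(1+o(1))(nL)^d/d!$ as $n\to\infty$, uniformly in the range (1).

### 2.3 Transport of Volumes

Later layers see only the direction of $x_l$. By the *image* of a set of inputs at depth $l$ we therefore mean the set of the vectors $x_l/|x_l|$.

**Definition 2.** A *$j$-piece* is the intersection of the unit sphere of $\mathbb R^n$ with a relatively open polyhedral cone of dimension $j+1$ that does not contain the origin. Its *volume* $\nu$ is its $j$-dimensional measure divided by that of the unit $j$-sphere. A layer $W$ *transports* a finite family of $j$-pieces as follows. It cuts each piece by the $n$ hyperplanes of $W$, keeps the $j$-dimensional parts on which at most $3n/4$ pre-activations are negative, and maps each of them by

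$$\Phi_W(x)=(Wx)_+/|(Wx)_+|.$$

Almost surely the result is again a family of $j$-pieces. Different pieces may overlap, and their volumes are added regardless. The total volume therefore counts identified neighborhoods with multiplicity.

**Lemma 3.** *Let $1\le j\le d$, and let $V_m$ be the total volume of a fixed family of $j$-pieces after transport through $m$ random layers. Then*

(a) $\mathbb E[V_{m+1}\mid\mathcal F_m]=qV_m$ *and* $\mathbb E[V_{m+1}^2\mid\mathcal F_m]\le(1+C/n)V_m^2$;

(b) $\mathbb E\sqrt{V_m}\le Ce^{-cm/n}\sqrt{V_0}$.

So the volume is almost a martingale, and yet it typically decays on a scale of $n$ layers. The key point is that (b) holds for every family, however large and spread out it is.

### 2.4 From Volumes to Regions

A block of $m\le n$ random layers separates points whose distance is a large multiple of $1/(nm)$. This converts volume into regions.

**Lemma 4.** *For every $\varepsilon>0$ there is $K=K(\varepsilon,d)$ with the following property. Let $n\ge K$, $1\le j\le d$, $1\le m\le n$ and $l+m\le L$. Consider $j$-pieces of total volume $V$, determined by $\mathcal F_l$ and contained in the images of distinct regular cells of depth $l$. Then*

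$$\mathbb P\big(r_L\ge(nm)^jV/K\ \big|\ \mathcal F_l\big)\ge1-\varepsilon .$$

## 3 Deep Rectifier Networks

### 3.1 Illustration with One Input

We first describe the mechanism informally. For $d=1$ the image of the input line is a polygonal curve of volume $V_l$, with $V_0=1/2$. Each unit of the next layer cuts it $2V_l$ times on average, so the number of regions is roughly $2n\sum_lV_l$.

By Lemma 3, $V_l$ behaves like the fortune of a gambler who stakes a fraction $n^{-1/2}$ of it in each round of a fair game. The expected fortune is constant, which gives the average $nL$. Typically most of the fortune is lost within a few multiples of $n$ rounds, which leaves about $n^2$ regions. With probability about $1/t$ it first grows by a factor $t$, which produces about $tn^2$ regions.

This growth takes about $n\log t$ layers. With $d$ inputs, the curves that can grow are the edges between cells. An edge is created by $d-1$ earlier cuts, and each of these can occur at any time during the growth. This contributes a factor $(\log t)^{d-1}$.

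### 3.2 Formal Results

**Theorem 5.** *Assume (1). For every $t\ge2$,*

$$\mathbb P\big(R_L\ge t\,n^{2d}\big)\le C\,\frac{(\log t)^{d-1}}{t}.$$

*If in addition $L\ge Cn\log t$, then*

$$\mathbb P\big(R_L\ge t\,n^{2d}\big)\ge c\,\frac{(\log t)^{d-1}}{t}.$$

The upper bound does not involve the depth. Together with Lemma 4, it determines the typical number of regions.

**Theorem 6.** *For every $\varepsilon>0$ there is $K=K(\varepsilon,d)$ such that, for $n\ge K$ and $L$ as in (1), with probability at least $1-\varepsilon$,*

$$K^{-1}\big(n\min\{L,n\}\big)^d\le R_L\le K\big(n\min\{L,n\}\big)^d .$$

For $L\gg n$, the average thus exceeds the typical value by a factor of order $(L/n)^d$. The next corollary says where the excess comes from.

**Corollary 7.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d)>0$ such that, under (1) and for $L\ge n/\delta$,*

$$\mathbb E\big[R_L;\ R_L\ge n^{2d}e^{\delta L/n}\big]\ge(1-\varepsilon)\,\mathbb ER_L .$$

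We complement these results with two further estimates.

**Proposition 8.** *Assume (1).*

(a) *For $t\ge2$ we have $\mathbb P(R_L\ge tn^{2d})\le Ce^{CL/n}t^{-2}+e^{-n/20}t^{-1}$.*

(b) *With probability at least $1-1/n$, the number $R_l$ is the same for all $l$ with $Cn\log n\le l\le L$.*

By part (a), for large $n$ and $t$ the lower bound of Theorem 5 does require a depth of order $n\log t$. By part (b), a typical network eventually stops creating regions altogether.

### 3.3 Small Biases

If layers $2,\dots,L$ receive independent $\mathcal N(0,\sigma^2)$ biases, the parameters have a density on the full parameter space. Theorems 5 and 6 remain true when $\sigma$ is sufficiently small in terms of $n$ and $L$ (see Appendix A). We make no claim about biases of fixed size.

## 4 Conclusions and Outlook

We determined the typical size and the upper tail of the number of linear regions of a Gaussian rectifier network. The exponential counts obtained by folding and the polynomial counts obtained by averaging turn out to be closely linked. When the depth is much larger than the width, the polynomial average consists almost entirely of exponentially large counts with exponentially small probabilities. An empirical mean over a moderate number of initializations will then fall well short of the true mean.

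It remains open whether $R_L/n^{2d}$ has a limit law as $n$ and $L/n$ tend to infinity. It would also be interesting to find the tail exponent for biases of fixed size and for maxout units, where Lemma 3 no longer applies.

## A Cells and their Average Number

Let $E=\mathbb R^{d+1}\subset\mathbb R^n$ be the span of the inputs. For $s\in\{+,0,-\}^{nl}$, let $D_m$ be the diagonal $0/1$ matrix marking the plus signs of layer $m$, and put $M^s_m=D_mW_m\cdots D_1W_1$. The rows of $W_mM^s_{m-1}$, for $m\le l$, define $nl$ linear forms $f^s_i$ on $E$. The pre-activations at a point have sign vector $s$ exactly when $\operatorname{sign}f_i^s=s_i$ there for all $i$. These points form a relatively open polyhedral cone.

Suppose that $s$ has at least $d+1$ plus signs in each layer before layer $m$. By induction, $M^s_{m-1}$ is almost surely injective on $E$. Given $\mathcal F_{m-1}$, the forms of layer $m$ are then independent non-degenerate Gaussian forms on $E$. Hence, almost surely:

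> **(GP)** Any $d+1$ forms, taken from those of layers $1,\dots,m$ and the coordinates of $E$, are linearly independent.

This applies to all layers of a regular $s$ without zeros. It also applies to any regular $s$ that is realized at a non-zero point. Indeed, (GP) allows at most $d$ zeros up to layer $m$, so layer $m$ has at least $n/4-d\ge d+1$ plus signs and the induction continues. In both cases $M_l^s$ is injective on $E$.

*Proof of Lemma 1.* Fix $s\in\{+,-\}^N$. Negating the incoming and outgoing weights of unit $i$ preserves the law of the network. It negates $f_i^s$ and leaves the other forms unchanged. So all $2^N$ sign vectors are equally likely to be realized by the forms $f^s$ at some input, and

$$\mathbb P(s\text{ is realized})\le2^{-N}Z_d(N).\tag{2}$$

For regular $s$, equality holds by (GP).

There are $q^l2^{nl}$ regular patterns without zeros at depth $l$, which gives $\mathbb Er_l$. With one additional unit, the same argument shows that the regular cells split into $q^lZ_d(nl+1)$ parts on average. Part (a) follows from $Z_d(N+1)-Z_d(N)=Z_{d-1}(N)$.

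Almost surely the cells cover almost every input, and the network is affine on each cell. Hence $R_L\le r_L+r_L'$. For distinct regular patterns $s,s'$, some path through the network is active in just one of them. The restriction of $M_L^s-M_L^{s'}$ to $E$ is then a non-zero polynomial in the weights. So distinct regular cells almost surely carry distinct affine maps, and $r_L\le R_L$.

No pattern of depth $L$ is a proper prefix of another. The sum of $2^{-\mathrm{length}}$ over the irregular ones is therefore at most $1-q^L$. By (2) and (1),

$$\mathbb Er_L'\le Z_d(nL)\,Le^{-n/8}\le(2n)^de^{-n/16}\le e^{-n/20}.\qquad\square$$

*Small biases.* Write the biases of Sec. 3.3 as $\sigma$ times standard Gaussians, and let them multiply the last coordinate of $E$. Lemma 1 holds with the same proof, if each bias is negated along with its row and patterns are not stopped. By (GP), whether a regular pattern is realized is almost surely constant for $\sigma$ near $0$. So the probability that $r_L$ differs from its value at $\sigma=0$ tends to zero with $\sigma$. Since $R_L\le2^{nL}$, only a bounded range of $t$ matters for fixed $n$ and $L$, and Theorems 5 and 6 carry over.

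## B Transport of Volumes

*Proof of Lemma 3.* (a) Let $x$ be a point of a piece, and let $\xi_1,\dots,\xi_j$ be an orthonormal basis of its tangent space $T$. The vectors $g=Wx,W\xi_1,\dots,W\xi_j$ are independent standard Gaussians. Let $k$ be the number of positive coordinates of $g$. Let $\Pi$ be the orthogonal projection onto the $(k-1)$-dimensional space of vectors that are supported on these coordinates and orthogonal to $g_+$. The derivative of $\Phi_W$ at $x$ is

$$\xi\mapsto\Pi W\xi/|g_+|.\tag{3}$$

Let $J$ be its Jacobian on $T$, set to zero if $k<n/4$. The transported volume is $\int J\,d\nu$.

Given $k\ge n/4$, Gram–Schmidt orthogonalization shows that $J$ has the law of $\chi_{k-1}\cdots\chi_{k-j}/\chi_k^{\,j}$, with independent chi variables. The formula $\mathbb E\chi_k^p=2^{p/2}\Gamma(\frac{k+p}2)/\Gamma(\frac k2)$ gives

$$\mathbb E[J\mid k]=1,\qquad\mathbb E[J^2\mid k]=\prod_{i=1}^j\frac{k-i}{k-2i}\le1+\frac Cn.\tag{4}$$

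Part (a) follows by Fubini's theorem and the Cauchy–Schwarz inequality.

(b) Let $\mathbf e=(1,\dots,1)/\sqrt n$. We first show that

$$\mathbb E\big[J\,(|W\mathbf e|^2-n)\big]=q\,(\beta^2-j\alpha^2),\tag{5}$$

where $\alpha=\langle\mathbf e,x\rangle$ and $\beta$ is the length of the projection of $\mathbf e$ onto $T$.

Choose the basis so that $\mathbf e=\alpha x+\beta\xi_1+\mathbf e'$ with $\mathbf e'$ orthogonal to $x$ and $T$, and expand $|W\mathbf e|^2$. The cross terms contribute nothing, because $J$ is even in $W\xi_1$, and $W\mathbf e'$ is centered and independent of $g,W\xi_1,\dots,W\xi_j$. If $h$ is positively homogeneous of degree $p>-n$, polar coordinates give

$$\mathbb E[h(g)(|g|^2-n)]=p\,\mathbb Eh(g).$$

Now $J$ has degree $-j$ in $g$, degree $1$ in $W\xi_1$, and degree $0$ in $W\mathbf e'$. This proves (5).

Consider two layers, and put $Y=V_2/V_0$ and $Q=|W_2\mathbf e|^2-n$. Applying (5) to the second layer gives

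$$\mathbb E[YQ]=q\,\mathbb E\big[J(\beta^2-j\alpha^2)\big].$$

Here $J$ belongs to the first layer, and $\alpha,\beta$ refer to the point and tangent space after that layer. Their joint law depends only on $n$ and $j$.

As $n\to\infty$, we have $J\to1$ in $L^2$ by (4). By the law of large numbers, $\alpha=\langle\mathbf e,g_+\rangle/|g_+|\to\pi^{-1/2}$ in probability. By (3), the new tangent space is uniformly distributed in a space of dimension $k-1$, so $\mathbb E[\beta^2\mid g]\le j/(k-1)$. Thus $\mathbb E[YQ]\to-j/\pi$, and $|\mathbb E[YQ]|\ge1/4$ for $n\ge C$.

We have $\mathbb EQ=0$, $\mathbb EQ^4\le Cn^2$, $\mathbb EY\le1$ and $\mathbb EY^2\le C$. Therefore

$$\frac1{16}\le\big(\mathbb E[(Y-1)Q]\big)^2\le\mathbb E\big[(1-\sqrt Y)^2\big]\,\mathbb E\big[(1+\sqrt Y)^2Q^2\big]\le Cn\big(1-\mathbb E\sqrt Y\big).$$

So $\mathbb E\sqrt{V_2}\le(1-c/n)\sqrt{V_0}$ for every family. We iterate this bound, and use Jensen's inequality for the last layer if $m$ is odd. $\square$

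The decay in Lemma 3(b) limits the time that a volume can spend at any level.

**Lemma 9.** *Let $w_l\ge0$ be adapted, with $\mathbb E[\sqrt{w_{l+m}}\mid\mathcal F_l]\le Ce^{-cm/n}\sqrt{w_l}$ for all $l,m$. Suppose that $\mathbb Ew_\tau\le\mu$ for all stopping times $\tau\le l_*$. Then, for $p\in\{3/2,2\}$ and $t>0$,*

$$\frac1n\sum_{l\le l_*}\mathbb E[w_l^p;\ w_l\le t]\le C\mu\,t^{p-1}.$$

*Proof.* Let $\tau$ be the first time that $w_l\ge y$. Markov's inequality, applied from time $\tau$ on, gives

$$\frac1n\sum_{l\le l_*}\mathbb P(w_l\ge y)\le C\,\mathbb E\big[\sqrt{w_\tau/y};\ \tau\le l_*\big]\le C\,\mathbb E\big[w_\tau/y;\ \tau\le l_*\big]\le\frac{C\mu}y .$$

Integrate against $py^{p-1}dy$ over $(0,t)$. $\square$

**Lemma 10.** *In the setting of Lemma 3, let $0<V_0\le y$ and $Cn\log(2y/V_0)\le m\le L$. Then $\mathbb P(\max_{l\le m}V_l\ge y)\ge cV_0/y$.*

*Proof.* Let $\tau$ be the first time that $V_l\ge y$. Since $V_l/q^l$ is a martingale, $\mathbb EV_{\tau\wedge m}\ge q^LV_0\ge\frac34V_0$. By Lemma 3(b),

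$$\mathbb E[V_m;\ \tau>m]\le\sqrt y\,\mathbb E\sqrt{V_m}\le V_0/4 .$$

Hence $\mathbb E[V_\tau;\tau\le m]\ge V_0/2$. Lemma 3(a) and Lemma 9, with $\mu=V_0$, give

$$\mathbb EV_{\tau\wedge m}^2\le V_0^2+\frac Cn\sum_{l<m}\mathbb E[V_l^2;\ V_l\le y]\le CV_0y .$$

By Cauchy–Schwarz, $\mathbb P(\tau\le m)\ge(V_0/2)^2/(CV_0y)$. $\square$

## C From Volumes to Regions

*Proof of Lemma 4.* Condition on $\mathcal F_l$, and fix a point $x$ of a piece, with tangent space $T$. Let $M_k$ be the linear map that the next $k$ layers apply to points having the same signs as $x$ in these layers. As long as these signs are regular, write

$$y_k=\frac{M_kx}{|M_kx|},\qquad\frac{M_k\xi}{|M_kx|}=\rho_k(\xi)\,y_k+B_k\xi\quad\text{with }B_k\xi\perp y_k,\qquad\xi\in T.$$

From the first irregular layer on, set $B_k=0$ and keep $\rho_k$ fixed.

*Distortion.* Fix a unit vector $\xi$. By (3), $|B_k\xi|$ is a product of $k$ independent copies of the one-dimensional Jacobian $J$. By (4), $|B_k\xi|/q^k$ is a martingale with variance at most $Ck/n$ for $k\le n$. In a regular step with weight matrix $W$,

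$$\rho_{k+1}(\xi)-\rho_k(\xi)=\langle y_{k+1},WB_k\xi\rangle/|(Wy_k)_+| ,$$

so the increments of $\rho_k(\xi)$ have expected absolute value at most $C/\sqrt n$.

Apply Kolmogorov's maximal inequality to the vectors of an orthonormal basis of $T$ and to their pairwise sums. These determine the quadratic form $|B_k\xi|^2$. Apply Markov's inequality to the increments of $\rho_k$. We obtain $\theta=\theta(\varepsilon,d)\in(0,1]$ such that, for large $n$, with probability at least $1-\varepsilon$,

$$\tfrac12|\xi|\le|B_k\xi|\le2|\xi|,\qquad|\rho_k(\xi)|\le m|\xi|\qquad\text{for all }\xi\in T,\ 0\le k<\theta m.\tag{6}$$

*Separation.* Put $\delta=\kappa/(nm)$, and fix a $\frac14$-net of at most $C$ points in the unit sphere of $T$. Say that a row $\omega$ of layer $l+k+1$ *blocks* a net point $\xi_0$ if

- $0<\langle\omega,y_k\rangle<\delta$, and
- the form $\xi\mapsto\langle\omega,B_k\xi\rangle$ on $T$ has norm at most $2$, and value at most $-1$ at $\xi_0$.

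Given the earlier layers, the two conditions are independent, because $B_kT\perp y_k$. If (6) holds at step $k$, each row therefore blocks $\xi_0$ with probability at least $c\delta$. The probability that (6) holds and some net point is not blocked at any step $k<\theta m$ is at most $Ce^{-c\kappa\theta}$. Choose $\kappa$ so that this is at most $\varepsilon$, and let $n\ge4\kappa$.

Suppose that (6) holds and all net points are blocked. Take $\xi\in T$ with $|\xi|=4\delta$, and let $\omega$ block the net point nearest to $\xi/|\xi|$. Then $\langle\omega,B_k\xi\rangle\le-2\delta$ and $|\rho_k(\xi)|\le1$, so

$$\langle\omega,M_k(x+\xi)\rangle<0<\langle\omega,M_kx\rangle .$$

Thus $x+\xi$ and $x$ have different signs somewhere in the next $m$ layers. By convexity, all points of the piece with the same signs as $x$ lie at angle less than $4\delta$ from $x$.

*Counting.* Call $x$ *good* if this last conclusion holds and its pattern is regular up to depth $L$. For large $n$ this has probability at least $1-3\varepsilon$. In each piece, choose a maximal set of points at mutual angles at least $4\delta$. The caps of radius $4\delta$ around them cover the piece, so there are at least $cV\delta^{-j}$ points in total. By Markov's inequality, at least half of them are good with probability at least $1-6\varepsilon$. Distinct good points come from distinct regular cells of depth $L$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. $\square$

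## D Faces of All Dimensions

Consider the non-zero points of $E$ with non-negative last coordinate. Classify them by the signs of their $d+1$ coordinates and of their $nl$ pre-activations. A *$j$-face* of depth $l$ is a class of dimension $j+1$ whose pre-activation signs are regular.

By (GP), a $j$-face has exactly $d-j$ zero signs, so it lies in the closure of at most $3^d$ faces. The boundary faces of a face are again faces, since passing to the boundary only turns signs into zeros. A face lies in a coordinate orthant and is mapped injectively, so its image is a $j$-piece whose closed cone is pointed.

We use two facts about a uniformly random subspace $H$ of codimension $i$, and the image $P$ of a face of dimension at least $i$.

- **Crofton's formula.** If $P$ has dimension $i$, then $H$ meets it with probability $2\nu(P)$, since $H$ meets its span in a uniformly random line. Consequently $\mathbb E\nu(P\cap H)=\nu(P)$ in every dimension.
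- **Descent.** If $H$ meets $P$, then almost surely it meets an $i$-dimensional face of $P$. To see this, take an extreme ray of the intersection of $H$ with the closed cone of $P$. It lies in a face of dimension at most $i$, and $H$ almost surely misses the faces of smaller dimension.

Let $V_l^j$ be the total volume of the images of the $j$-faces, and put

$$v_l^j=n^{2j-2d}V_l^j,\qquad u_l=\sum_{j=1}^dv_l^j .$$

Note that $v_0^j\le C$. Every regular cell contains a $d$-face, and that face has a vertex. Hence

$$r_l\le Cn^{2d}v_l^0.\tag{7}$$

A $j$-face of depth $l+1$ arises either by transport from a $j$-face of depth $l$, or from a $(j+i)$-face by setting $i\ge1$ new pre-activations to zero. Let $b^j_{l+1}$ be the contribution of the second kind to $v^j_{l+1}$.

**Lemma 11.** *For $0\le j\le d$,*

$$\mathbb E[b_{l+1}^j\mid\mathcal F_l]\le\frac1n\sum_{i>j}v_l^i,\qquad\mathbb E[(b^j_{l+1})^2\mid\mathcal F_l]\le C\,\frac{u_l}n\Big(v_l^j+\frac{u_l}n\Big).$$

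*Proof.* Condition on $\mathcal F_l$ and write $W=W_{l+1}$. For a set $I$ of at most $d-j$ rows, let $H_I$ be their common kernel. Put

$$\eta_I=\sum_P\nu(P\cap H_I),$$

where $P$ runs over the images of the $(j+|I|)$-faces. By Crofton's formula, $\mathbb E\eta_I=V_l^{j+|I|}$.

Let $\gamma_I$ be the volume of the regular parts of these slices after applying $\Phi_W$. Then $b_{l+1}^j=n^{2j-2d}\sum_{I\ne\emptyset}\gamma_I$. The rows in $I$ vanish on the slices, and the other rows are independent of the slices. So the calculation in (4) gives $\mathbb E\gamma_I\le\mathbb E\eta_I$. The first claim follows from $\binom ni n^{-2i}\le1/n$ for $i\ge1$.

For the second claim, we first show that almost surely

$$\eta_I\le3^d\eta_{I_0}\qquad\text{for }I_0\subset I.\tag{8}$$

Let $G$ be an independent uniformly random subspace of codimension $j$. Then $2\eta_I$ is the average, over $G$, of the number of $(j+|I|)$-faces whose images meet $G\cap H_I$. By descent, each such face has a $(j+|I_0|)$-face in its closure whose image meets $G\cap H_{I_0}$. Each of the latter is obtained at most $3^d$ times. This proves (8).

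Now fix the rows in $I\cup I'$, and let $\lambda$ be the sum of their squared norms. At a point $x$ of one of the slices, Hadamard's inequality gives

$$J\le|W\xi_1|\cdots|W\xi_j|\big/|(Wx)_+|^j .$$

Moreover, $J=0$ unless at least $n/4-2d$ of the remaining rows are positive at $x$. Averaging over the remaining rows gives $\mathbb EJ^2\le C(1+\lambda/n)^j$.

The norms of the fixed rows are independent of their directions, and the directions determine $\eta_I$ and $\eta_{I'}$. Using Cauchy–Schwarz for each pair of points, then (8), and then independence, we get

$$\mathbb E[\gamma_I\gamma_{I'}]\le C\,\mathbb E[\eta_I\eta_{I'}]\le C\,\mathbb E\eta_I\;\mathbb E\eta_{I'\setminus I}.$$

For given $I$, each set occurs as $I'\setminus I$ at most $2^d$ times. Summing over the non-empty $I$ and $I'$ proves the second claim. $\square$

**Lemma 12.** *For all $l,m\ge0$:*

(a) $\mathbb Eu_\tau\le C(1+l/n)^{d-1}$ *for every stopping time* $\tau\le l$;

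(b) $\mathbb Eu_l^2\le Ce^{Cl/n}$;

(c) $\mathbb E[\sqrt{u_{l+m}}\mid\mathcal F_l]\le Ce^{-cm/n}\sqrt{u_l}$;

(d) $\mathbb E\big[(\frac1n\sum_{k\ge l}u_k)^{1/2}\mid\mathcal F_l\big]\le C\sqrt{u_l}$.

*Proof.* (a) Transport does not increase expected volumes. Lemma 11 and downward induction on $j$ therefore give $\mathbb Ev_l^j\le C(1+l/n)^{d-j}$. The process $u_l-\sum_{k\le l}\sum_{j\ge1}b_k^j$ is a supermartingale. Hence

$$\mathbb Eu_\tau\le u_0+\frac dn\sum_{k<l}\sum_{i\ge2}\mathbb Ev_k^i\le C(1+l/n)^{d-1}.$$

(b) By Lemmas 3(a) and 11, given $\mathcal F_l$, the variable $u_{l+1}$ has mean at most $(1+d/n)u_l$ and variance at most $Cu_l^2/n$. So $\mathbb Eu_{l+1}^2\le(1+C/n)\mathbb Eu_l^2$.

(c) Choose $m_0$ with $n\le m_0\le Cn$ such that the factor in Lemma 3(b) is at most $1/2$ at $m=m_0$. Split $v^j_{l+m_0}$ into the part transported from depth $l$ and the rest. By Lemma 11, the rest has conditional mean at most $C\sum_{i>j}v_l^i$. Subadditivity of the square root and Jensen's inequality give

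$$\mathbb E\Big[\sqrt{v_{l+m_0}^j}\ \Big|\ \mathcal F_l\Big]\le\frac12\sqrt{v_l^j}+C\sum_{i>j}\sqrt{v_l^i},\qquad1\le j\le d.$$

The matrix of this system is triangular with diagonal entries $1/2$, so its powers decay geometrically. This proves (c) when $m$ is a multiple of $m_0$. The general case follows because $\mathbb E[u_{l+k}\mid\mathcal F_l]\le Cu_l$ for $k\le m_0$.

(d) Split the sum into blocks of $m_0$ terms. By the last bound and Jensen's inequality, the square root of the block starting at time $k$ has conditional mean at most $C\sqrt{u_k}$. Add these bounds using (c). $\square$

## E Tail Bounds and Typical Values

*Proof of the upper bound in Theorem 5.* Put

$$X_l=v_0^0+\sum_{k\le l}b_k^0,\qquad A_l=\frac1n\sum_{k<l}u_k .$$

Both processes are non-decreasing, and $v^0_l\le X_l$. By (7) and Lemma 1(b), it suffices to show that $\mathbb P(X_L\ge t)\le C\mu/t$ for $t\ge2$, where $\mu=(\log t)^{d-1}$.

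Lemma 11 gives

$$\mathbb E[X_{l+1}^2-X_l^2\mid\mathcal F_l]\le C\,\frac{u_l}n\Big(X_l+\frac{u_l}n\Big).$$

For a stopping time $\tau\le L$, summation yields $\mathbb EX_\tau^2\le C+C\,\mathbb E[A_\tau X_\tau+A_\tau^2]$. Since $X_\tau$ is bounded, we can absorb the mixed term and obtain

$$\mathbb EX_\tau^2\le C(1+\mathbb EA_\tau^2).\tag{9}$$

Let $\tau$ be the first $l\le L$ with $A_{l+1}>t$, or $L$ if there is none. It is a stopping time because $A_{l+1}$ is $\mathcal F_l$-measurable. Put $\hat A=\min\{A_\infty,t\}$. Then $A_\tau\le\hat A$, and $\tau<L$ implies $\hat A=t$. Hence

$$\mathbb P(X_L\ge t)\le\mathbb P(\tau<L)+\frac{\mathbb EX_\tau^2}{t^2}\le\frac{C(1+\mathbb E\hat A^2)}{t^2}\le\frac{C(1+\sqrt t\,\mathbb E\hat A^{3/2})}{t^2}.$$

It remains to prove that $\mathbb E\hat A^{3/2}\le C\mu\sqrt t$. Let $l_*=\lceil C_1n\log t\rceil$ with $C_1$ large, and put

$$A'=\frac1n\sum_{l\le l_*}u_l\mathbf 1\{u_l\le t\},\qquad A''=\frac1n\sum_{l>l_*}u_l .$$

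Then

$$\hat A\le t\,\mathbf 1\Big\{\max_{l\le l_*}u_l>t\Big\}+\min\{A'',t\}+A' .$$

By Lemma 12(a), the event in the first term has probability at most $C\mu/t$, so this term contributes at most $C\mu\sqrt t$. By Lemma 12(c,d), the second term contributes at most $t\,\mathbb E\sqrt{A''}\le Cte^{-cl_*/n}\le C$.

For the third term we use the inequality $(\sum_la_l)^{3/2}\le\frac32\sum_la_l(\sum_{k\ge l}a_k)^{1/2}$, valid for $a_l\ge0$. Lemma 12(d), followed by Lemma 9, gives

$$\mathbb E(A')^{3/2}\le\frac Cn\sum_{l\le l_*}\mathbb E[u_l^{3/2};\ u_l\le t]\le C\mu\sqrt t .$$

The hypotheses of Lemma 9 hold by Lemma 12(a,c). $\square$

*Proof of the lower bound in Theorem 5.* By monotonicity in $t$ and a change of constants, we may assume that $t$ exceeds any given constant. Let $l=\lceil c_1n\log t\rceil$, with $c_1$ small.

In the image of each regular cell of depth $l$, choose a great circle arc whose length is at least half the diameter of that image. Let $w$ be $n^{2-2d}$ times the total volume of these arcs.

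A random hyperplane meets a $d$-piece of diameter $\delta$ with probability at most $C\delta$. Indeed, its unit normal within the span of the piece must have inner product at most $\delta$, in absolute value, with a fixed point of the piece. Lemma 1(a) now gives

$$\mathbb Ew\ge c\,n^{2-2d}q^lZ_{d-1}(nl)\ge c\,(l/n)^{d-1}.$$

If a random hyperplane meets one of the arcs, then almost surely it meets the image of a $d$-face in the same cell. By descent it also meets the image of an edge of that face. Crofton's formula therefore gives $w\le Cu_l$. By Lemma 12(b), we can fix $c_1$ so that $\mathbb Ew^2\le C\sqrt t$. For large $t$ we obtain

$$\mathbb E[w;\ 1/t\le w\le t]\ge\mathbb Ew-\frac1t-\frac{\mathbb Ew^2}t\ge c\,(\log t)^{d-1}.\tag{10}$$

Condition on $\mathcal F_l$, with $1/t\le w\le t$, and transport the arcs. By Lemma 10, with probability at least $cw/t$ their total volume reaches $tn^{2d-2}$ within $Cn\log t$ further layers. Cells are convex, so the transported arcs always come from distinct regular cells.

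At the first time that this volume is reached, apply Lemma 4 with $j=1$, $m=n$ and $\varepsilon=1/2$. Enough layers remain because $L\ge Cn\log t$. With conditional probability at least $1/2$, we get $r_L\ge ctn^{2d}$. Averaging with (10),

$$\mathbb P(R_L\ge ctn^{2d})\ge c\,(\log t)^{d-1}/t .$$

Replacing $t$ by a constant multiple of itself completes the proof. $\square$

*Proof of Theorem 6.* For the lower bound, apply Lemma 4 with $l=0$, $j=d$ and $m=\min\{L,n\}$. The image of the input-space is then a single piece of volume $1/2$. The upper bound follows from Lemma 1 and Markov's inequality if $L\le n$, and from Theorem 5 if $L>n$. $\square$

*Proof of Corollary 7.* Put $t=e^{\delta L/n}\ge e$. Integrating the upper bound of Theorem 5 gives

$$\mathbb E[R_L;\ R_L<tn^{2d}]\le Cn^{2d}(\log t)^d=C\delta^d(nL)^d .$$

Since $\mathbb ER_L\ge c(nL)^d$, it suffices to take $\delta$ small. $\square$

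*Proof of Proposition 8.* (a) By (9) with $\tau=L$ and Lemma 12(b), we have $\mathbb EX_L^2\le Ce^{CL/n}$. Using (7), apply Markov's inequality to $r_L^2$ and to $r_L'$.

(b) By descent and Crofton's formula, the probability, given $\mathcal F_l$, that layer $l+1$ cuts some regular cell is at most

$$\min\{1,2nV_l^1\}\le2n^d\sqrt{u_l}.$$

By Lemma 12(c), the expectations of these bounds, summed over $l\ge Cn\log n$, total at most $1/(2n)$. Except with probability $e^{-n/20}$, there is no irregular cell at depth $L$, and hence none at any smaller depth. Outside these two exceptional events, $R_l=r_l$ is constant in the stated range. $\square$
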